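\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,total={165mm,247mm},left=25mm,top=20mm]{geometry}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\pml}{\mathrm{PML}}
\newcommand{\nei}{\mathrm{ne}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of structure recovery for partially observed discrete Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Leonardi and Carvalho that a penalized pseudo-likelihood criterion recovers the neighborhoods of a discrete Markov random field, not necessarily positive, from $n$ independent observations of $o(\log n)$ nodes. The only probabilistic estimate is Markov's inequality for a binomial count. It yields one bound on the likelihood ratio that excludes both overfitting and underfitting. The proof uses no martingale and no Kullback--Leibler divergence, and it shows that one of the two hypotheses on the distribution can be dropped. As a complement, we obtain almost sure recovery for every positive penalizing constant.
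\end{abstract}

\section{Introduction}

A discrete Markov random field carries a graph in which the neighbors of a node form the smallest set of variables that determines its conditional distribution \cite{lauritzen}. A natural way to estimate this graph is to choose, for each node, the set that maximizes a penalized conditional likelihood.

For strictly positive fields on a lattice, Csisz\'ar and Talata \cite{ct} proved that such an estimator is strongly consistent. Leonardi and Carvalho \cite[Theorem~3.3]{lc} treated independent samples from a field on a finite or countable graph, allowing configurations of probability zero and a growing set of observed nodes. Their proof starts from a deviation inequality for empirical conditional probabilities, obtained from an exponential martingale and a peeling argument. A chi-square bound transfers it to Kullback--Leibler divergences, and this excludes overfitting. Underfitting needs a second concentration result, an intermediate comparison with the set of all other observed nodes, and an assumed lower bound $\alpha_*>0$ on certain divergences. Leonardi and Severino \cite{ls} follow the same scheme for mixing samples on a fixed finite graph, with the law of the iterated logarithm as the probabilistic input. We know of no shorter route to the theorem of \cite{lc} in the literature.

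In this work we replace these steps by a single inequality. Fix $\delta>0$ and let $S$ be the true neighborhood. Outside an event of probability at most $n^{-\delta+o(1)}$, every candidate set $W$ satisfies
\[
\log\frac{\text{maximal likelihood of }W}{\text{maximal likelihood of }S}\;\le\;2\delta\,|A|^{|W\cup S|+1}\log n\;-\;nh,
\]
where $A$ is the alphabet and $h$ is the mean squared Hellinger distance between the fitted and the true conditional distributions. If $W$ strictly contains $S$, the extra penalty exceeds the first term when $\delta$ is small. If $W$ misses a node of $S$, the triangle inequality gives $nh\ge n^{1-o(1)}$, which exceeds all the other terms.

The tools are classical. Passing to the square root of a likelihood ratio to produce a Hellinger distance is a standard device for penalized likelihood; see Barron and Cover \cite{bc} and also \cite{kn}. It is usually followed by a union bound over a list of candidate distributions. Here, listing all possible fitted distributions would cost a fixed multiple of $|A|^{|W|}\log n$, which a small penalizing constant cannot absorb. We instead apply Chernoff's bound \cite{chernoff} to each count, stated for all values of its parameter at once, so that the parameter may depend on the data. From \cite{ct,lc} we keep the division into two cases and one elementary fact about Markov neighborhoods, which we prove again.

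Section~\ref{sec:def} describes the model, and Section~\ref{sec:est} defines the estimator and states the results. All proofs are in the Appendix, whose first three form the complete proof of the main theorem.

\section{Discrete Markov random fields on graphs}\label{sec:def}

We use the setting of \cite{lc}. Let $V$ be finite or countable, let $A$ be a finite set with $|A|\ge2$, and let $\{X_v\colon v\in V\}$ be random variables with values in $A$. A \emph{configuration} on a finite set $W\subset V$ is an element $a_W\in A^W$, and $p(a_W)=\P(X_W=a_W)$. If $p(a_W)>0$ and $v\notin W$, we put $p(a_v|a_W)=\P(X_v=a_v\,|\,X_W=a_W)$. Once $v$ is fixed, $p(\cdot|a_W)$ denotes this distribution on $A$.

A finite set $W\not\ni v$ is a \emph{Markov neighborhood} of $v$ if $p(\cdot|X_\Delta)=p(\cdot|X_W)$ almost surely for every finite $\Delta\supset W$ with $v\notin\Delta$. As in \cite{lc}, we suppose that each node has a Markov neighborhood and that the intersection of two of them is again one. Thus $v$ has a Markov neighborhood $\nei(v)$ contained in all the others, its \emph{basic neighborhood}. The graph of the field is $G=(V,E)$, where $E=\{(v,w)\colon w\in\nei(v)\}$.

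Configurations of probability zero are allowed. The one quantitative hypothesis we retain from \cite{lc} is that
\[
p_*\;=\;\inf\bigl\{\,p(a_v|a_W)\colon v\in V,\ W\subset V\setminus\{v\}\text{ finite},\ p(a_v,a_W)>0\,\bigr\}
\]
is positive. This is automatic when $V$ is finite. By the chain rule,
\begin{equation}\label{chain}
p(a_U)>0\quad\Longrightarrow\quad p(a_U)\ge p_*^{|U|}.
\end{equation}

Fix $v$ and write $S=\nei(v)$. Given a finite $W\subset V\setminus\{v\}$ and a family $q=\{q(\cdot|a_W)\colon a_W\in A^W\}$ of distributions on $A$, put $U=W\cup S$ and
\begin{equation}\label{hell}
h(W,q)\;=\;\sum_{a_U\colon p(a_U)>0}p(a_U)\,\Bigl\|\sqrt{q(\cdot|a_W)}-\sqrt{p(\cdot|a_S)}\Bigr\|^2 .
\end{equation}
Here $a_W$ and $a_S$ are the restrictions of $a_U$, square roots are taken coordinatewise, and the norm is Euclidean. A set that misses a neighbor of $v$ cannot make this quantity too small.

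\begin{lemma}\label{lem:sep}
There is $\gamma>0$, depending only on $v$ and the law of the field, such that $h(W,q)\ge\gamma\,p_*^{|W\cup S|}$ for all $W\not\supset S$ and all $q$.
\end{lemma}

\section{Estimation and model selection}\label{sec:est}

Let $x^{(1)},x^{(2)},\dots$ be independent copies of the field and let $V_n\nearrow V$ be finite sets. At stage $n$ we see the first $n$ copies, restricted to $V_n$. For a configuration $a_W$, let $N(a_W)$ be the number of $i\le n$ with $x^{(i)}_W=a_W$. Put $\hat p(a_v|a_W)=N(a_v,a_W)/N(a_W)$ if $N(a_W)>0$, and let $\hat p(\cdot|a_W)$ be uniform otherwise. Since empirical frequencies maximize a multinomial likelihood, the maximal pseudo-likelihood of $W$ at the node $v$ is
\begin{equation}\label{mle}
\hat\P(x_v^{(1:n)}|x_W^{(1:n)})\;=\;\prod_{i=1}^n\hat p(x_v^{(i)}|x_W^{(i)})\;=\;\max_q\,\prod_{i=1}^n q(x_v^{(i)}|x_W^{(i)}).
\end{equation}

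All that we need to know about the sample is the following form of Chernoff's bound. We use the convention $0^0=1$.

\begin{proposition}\label{prop:bound}
For $\delta>0$, let $T_n(\delta)$ be the event that
\begin{equation}\label{typ}
r^{N(a)}\;\le\;n^{\delta}\,e^{np(a)(r-1)}
\end{equation}
for every configuration $a$ on a subset of $V_n$ and every $r\ge0$. Then
\[
\P\bigl(T_n(\delta)^c\bigr)\;\le\;2\,(|A|+1)^{|V_n|}\,n^{-\delta}.
\]
\end{proposition}

The estimator is the one introduced in \cite{lc}.

\begin{definition}
For $c>0$ and $v\in V_n$, let $\widehat\nei(v)$ be any maximizer, over $W\subset V_n\setminus\{v\}$, of
\[
\pml(W)\;=\;\log\hat\P(x_v^{(1:n)}|x_W^{(1:n)})-c\,|A|^{|W|}\log n .
\]
\end{definition}

The base of the logarithm does not affect the maximizers, and we use natural logarithms.

\begin{theorem}\label{main}
Let $v\in V$, and suppose that $|V_n|=o(\log n)$ and $p_*>0$. Then $\P(\widehat\nei(v)=\nei(v))\to1$ for every $c>0$. If $c>|A|^2[p_*(|A|-1)]^{-1}$, then with probability one $\widehat\nei(v)=\nei(v)$ for all large $n$.
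\end{theorem}

This is \cite[Theorem~3.3]{lc} with the same conclusions and the same constant. The further hypothesis $\alpha_*>0$ made there is not needed.

To estimate the edges within a finite set $V'\subset V$, let $\widehat E'_\wedge$ consist of the pairs $(v,w)\in V'\times V'$ for which both $w\in\widehat\nei(v)$ and $v\in\widehat\nei(w)$ hold, and $\widehat E'_\vee$ of those for which at least one holds.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}, both of its conclusions also hold for the event $\widehat E'_\wedge=\widehat E'_\vee=E\cap(V'\times V')$.
\end{corollary}

We end with two complements, neither of which is used in the proof of Theorem~\ref{main}. First, a maximal inequality in place of Markov's removes the threshold on $c$.

\begin{proposition}\label{prop:allc}
If $|V_n|=o(\log n)$ and $\delta>0$, then with probability one $T_n(\delta)$ holds for all large $n$. Consequently, the almost sure conclusions of Theorem~\ref{main} and Corollary~\ref{cor} hold for every $c>0$.
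\end{proposition}

Second, another version \cite{lcf} of the paper \cite{lc} states the theorem with neither $p_*>0$ nor $\alpha_*>0$. For infinite $V$, one cannot drop both.

\begin{example}\label{ex}
Let $A=\{0,1\}$ and $V=\{u,v,w\}\cup\{1,2,\dots\}$. Take fair bits $X_u,X_w$ and Bernoulli variables $Z_j$ of mean $e^{-3j^2}$, all independent. With addition modulo 2, put $X_v=X_u+X_w$ and $X_j=X_v+\sum_{i\ge j}Z_i$; almost surely only finitely many $Z_i$ are nonzero.

A configuration has positive probability unless it violates $a_v=a_u+a_w$. So each of $X_u,X_v,X_w$ is determined by a finite set of other variables exactly when that set includes the remaining two. Given a finite set of other variables that includes those indexed by $\{j-1,j+1\}\setminus\{0\}$, the probability of $a_j$ is proportional to $\P(Z_{j-1}=a_{j-1}+a_j)\,\P(Z_j=a_j+a_{j+1})$, without the first factor if $j=1$. This distribution changes when $a_{j-1}$ or $a_{j+1}$ is flipped. Hence the Markov neighborhoods of each node are exactly the finite sets of other nodes containing one fixed set. The standing assumptions therefore hold, and $\nei(v)=\{u,w\}$.

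Now let $j_n=\lceil\sqrt{\log n}\,\rceil$ and $V_n=\{u,v,w,1,\dots,j_n\}$. For $n\ge2$ we have $\P(X_{j_n}\ne X_v)\le2n^{-3}$. By the Borel--Cantelli lemma, almost surely the $n$ observations at $j_n$ and at $v$ coincide for all large $n$. The set $\{j_n\}$ then has likelihood 1 and a smaller penalty than $\{u,w\}$, so $\widehat\nei(v)\neq\nei(v)$, whatever the value of $c$.
\end{example}

\section*{Discussion}

Three choices make the proof short. We control only the joint counts, which are binomial, so there is no random denominator to handle. The bound \eqref{typ} holds for all $r$ at once, so the fitted probabilities can be substituted into it without first showing that they are close to the true ones. Finally, the square root turns the expected likelihood ratio into a Euclidean distance. This makes zero probabilities harmless and lets the triangle inequality replace the hypothesis on $\alpha_*$.

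Independence of the sample enters the proof of Theorem~\ref{main} only through Proposition~\ref{prop:bound}. To treat dependent samples such as those of \cite{ls}, it would therefore be enough to bound the probability of $T_n(\delta)^c$ for them.

\section*{Appendix: proof of theoretical results}

Throughout, $k=|A|$ and $S=\nei(v)$.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We first check the following fact (compare \cite[Lemma~A.2]{ct} and the appendix of \cite{lc}): for finite $W\not\ni v$,
\begin{equation}\label{fact}
\text{if $p(\cdot|X_S)$ is almost surely a function $g(X_W)$ of $X_W$, then $S\subset W$.}
\end{equation}
Indeed, for every finite $\Delta\supset W$ with $v\notin\Delta$ we have, almost surely,
\[
p(\cdot|X_\Delta)\;=\;\E\bigl[\,p(\cdot|X_{\Delta\cup S})\,\big|\,X_\Delta\bigr]\;=\;\E\bigl[\,p(\cdot|X_S)\,\big|\,X_\Delta\bigr]\;=\;g(X_W).
\]
The right side does not depend on $\Delta$, so $W$ is a Markov neighborhood and contains $S$.

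There are finitely many vectors $\sqrt{p(\cdot|a_S)}$, so we can choose $\gamma>0$ such that any two distinct ones are at distance at least $2\sqrt\gamma$. Let $W\not\supset S$ and $U=W\cup S$. By \eqref{fact}, there are configurations $a_U,b_U$ of positive probability with $a_W=b_W$ and $p(\cdot|a_S)\ne p(\cdot|b_S)$. The vector $\sqrt{q(\cdot|a_W)}$ is at distance at least $\sqrt\gamma$ from one of $\sqrt{p(\cdot|a_S)}$ and $\sqrt{p(\cdot|b_S)}$. By \eqref{chain}, the corresponding term of \eqref{hell} is at least $\gamma\,p_*^{|U|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Fix $a$, and write $N=N(a)$ and $p=p(a)$. Since $N$ is binomial, for $r\ge0$ we have
\[
\E\,r^N\;=\;\bigl(1+p(r-1)\bigr)^n\;\le\;e^{np(r-1)}.
\]
Let $B_r$ be the set of $j\in\{0,\dots,n\}$ with $r^j>n^\delta e^{np(r-1)}$. Markov's inequality gives $\P(N\in B_r)\le n^{-\delta}$. Each $B_r$ is a final segment of $\{0,\dots,n\}$ if $r\ge1$ and an initial segment if $r<1$, possibly empty. So the union of all the $B_r$ is the union of two of them, the longest of each kind, and it contains $N$ with probability at most $2n^{-\delta}$. Now sum over the $(k+1)^{|V_n|}$ configurations on subsets of $V_n$.
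\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\delta$ with
\begin{equation}\label{delta}
0\;<\;\delta\;<\;\frac{c\,(k-1)}{2k^2}.
\end{equation}
We claim that, for all $n$ beyond a deterministic threshold, $S$ is the unique maximizer of $\pml$ on the event $T_n(\delta)$.

Let $n\ge2$ be such that $S\cup\{v\}\subset V_n$, and suppose that $T_n(\delta)$ holds. Letting $r\to\infty$ in \eqref{typ} shows that no configuration of probability zero is observed. Take $W\subset V_n\setminus\{v\}$ and put $U=W\cup S$. For each configuration $a=(a_v,a_U)$ with $p(a)>0$, set
\[
r(a)\;=\;\sqrt{\frac{\hat p(a_v|a_W)}{p(a_v|a_S)}}\,.
\]
We have $p(a)=p(a_U)\,p(a_v|a_S)$, and $2\langle y,z\rangle-2=-\|y-z\|^2$ for unit vectors $y,z$. Therefore
\[
2\sum_a p(a)\bigl(r(a)-1\bigr)\;=\;\sum_{a_U\colon p(a_U)>0}p(a_U)\Bigl(2\bigl\langle\sqrt{\hat p(\cdot|a_W)},\sqrt{p(\cdot|a_S)}\,\bigr\rangle-2\Bigr)\;=\;-h(W,\hat p).
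\]
By \eqref{mle}, the maximal likelihood of $S$ is at least $\prod_i p(x_v^{(i)}|x_S^{(i)})$. Applying \eqref{typ} with $r=r(a)$ to each of the at most $k^{|U|+1}$ configurations $a$, we get
\[
\frac{\hat\P(x_v^{(1:n)}|x_W^{(1:n)})}{\hat\P(x_v^{(1:n)}|x_S^{(1:n)})}\;\le\;\prod_a r(a)^{2N(a)}\;\le\;n^{2\delta k^{|U|+1}}\,e^{-nh(W,\hat p)}.
\]
Taking logarithms and including the penalties,
\begin{equation}\label{key}
\pml(W)-\pml(S)\;\le\;\bigl(2\delta k^{|U|+1}+c\,k^{|S|}-c\,k^{|W|}\bigr)\log n\;-\;n\,h(W,\hat p).
\end{equation}
If $W\ne S$, there are two cases.
\begin{itemize}
\item[(a)] $W\supsetneq S$. Then $U=W$ and $|S|\le|W|-1$, so the coefficient of $\log n$ in \eqref{key} is at most $k^{|W|-1}\bigl(2\delta k^2-c(k-1)\bigr)$. This is negative by \eqref{delta}. Since $h\ge0$, the right side of \eqref{key} is negative.
\item[(b)] $W\not\supset S$. By Lemma~\ref{lem:sep}, the right side of \eqref{key} is at most
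\[
(2\delta+c)\,k^{|V_n|}\log n\;-\;\gamma\,n\,p_*^{|V_n|}.
\]
This bound depends neither on $W$ nor on the sample. Since $|V_n|=o(\log n)$, its two terms have sizes $n^{o(1)}$ and $n^{1-o(1)}$, so it is negative for large $n$.
\end{itemize}
This proves the claim. By Proposition~\ref{prop:bound}, for large $n$,
\[
\P\bigl(\widehat\nei(v)\ne S\bigr)\;\le\;2\,(k+1)^{|V_n|}\,n^{-\delta}\;=\;n^{-\delta+o(1)}\;\longrightarrow\;0 .
\]

Now let $c>k^2[p_*(k-1)]^{-1}$. If $p_*\le1/2$, then \eqref{delta} allows $\delta>1$. The last bound is then summable, and the Borel--Cantelli lemma gives the second conclusion. If $p_*>1/2$, then $X_v$ is almost surely constant, all the likelihoods equal 1, and the penalty selects $\emptyset=S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We apply Theorem~\ref{main} to the finitely many nodes of $V'$, and it remains to check that $E$ is symmetric. Let $w\ne v$ with $w\notin\nei(v)$, and put $\Delta=(\nei(v)\cup\nei(w))\setminus\{v\}$. This set contains $\nei(v)$ and neither $v$ nor $w$, so $X_v$ and $X_w$ are conditionally independent given $X_\Delta$. Hence the law of $X_w$ given $X_{\Delta\cup\{v\}}$, which is its law given $X_{\nei(w)}$, is a function of $X_\Delta$. By \eqref{fact} at the node $w$, we have $\nei(w)\subset\Delta$, so $v\notin\nei(w)$.
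\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:allc}]
We use the standard time-uniform version of Chernoff's argument. It rests on Ville's inequality \cite[Lemma~1]{howard}: a nonnegative supermartingale with $M_0=1$ satisfies $\P(M_n\ge t\text{ for some }n)\le1/t$ for all $t>0$.

Fix $m\ge2$ and a configuration $a$ on a subset of $V_{2m}$. Let $p=p(a)$, and let $N_n$ count the occurrences of $a$ in $x^{(1)},\dots,x^{(n)}$. For $r\ge0$, the process $M_n(r)=r^{N_n}e^{-np(r-1)}$ is a product of independent nonnegative factors of mean at most 1, hence a supermartingale. Consider the event
\[
F_r\;=\;\Bigl\{\,\max_{m\le n\le2m}r^{N_n/n}\,e^{-p(r-1)}>m^{\delta/(2m)}\Bigr\}.
\]
On $F_r$ some $M_n(r)$ exceeds $m^{\delta/2}$, so $\P(F_r)\le m^{-\delta/2}$. For $r\ge1$, the event $F_r$ says that $\max_{m\le n\le2m}N_n/n$ lies in a final segment of its finite range. For $r<1$, it says that the corresponding minimum lies in an initial segment. As before, $\bigcup_rF_r$ is the union of two of these events.

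If \eqref{typ} fails for $a$, $r$ and some $n\in[m,2m]$, then $M_n(r)>m^\delta$, and $F_r$ occurs. Thus
\[
\P\bigl(T_n(\delta)\text{ fails for some }n\in[m,2m]\bigr)\;\le\;2\,(k+1)^{|V_{2m}|}\,m^{-\delta/2}\;=\;m^{-\delta/2+o(1)}.
\]
This is summable along $m=2,4,8,\dots$, and the Borel--Cantelli lemma gives the first assertion. The second follows from the claim in the proof of Theorem~\ref{main}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bc}
A.~R. Barron and T.~M. Cover.
Minimum complexity density estimation.
\emph{IEEE Trans. Inform. Theory}, 37(4):1034--1054, 1991.

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Ann. Math. Statist.}, 23(4):493--507, 1952.

\bibitem{ct}
I.~Csisz\'ar and Z.~Talata.
Consistent estimation of the basic neighborhood of Markov random fields.
\emph{Ann. Statist.}, 34(1):123--145, 2006.

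\bibitem{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon.
Time-uniform Chernoff bounds via nonnegative supermartingales.
\emph{Probab. Surv.}, 17:257--317, 2020. arXiv:1808.03204.

\bibitem{kn}
E.~D. Kolaczyk and R.~D. Nowak.
Multiscale likelihood analysis and complexity penalized estimation.
\emph{Ann. Statist.}, 32(2):500--527, 2004.

\bibitem{lauritzen}
S.~L. Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem{lc}
F.~Leonardi and R.~Carvalho.
Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions.
arXiv:1911.12198.

\bibitem{lcf}
F.~Leonardi, R.~R.~S. Carvalho and I.~M. Frondana.
Structure recovery for partially observed discrete Markov random fields on graphs.
Another version of arXiv:1911.12198.

\bibitem{ls}
F.~Leonardi and M.~T.~F. Severino.
Model selection for Markov random fields on graphs under a mixing condition.
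arXiv:2311.01999, 2023.

\end{thebibliography}

\end{document}
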